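# Sharp false discovery rate bounds for spike and slab empirical Bayes testing under correlated noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact order of the worst-case false discovery rate (FDR) of the empirical Bayes spike and slab $\ell$-value procedure, jointly in the dimension, the sparsity, the cutoff and the amount of correlation in the noise. For the $q$-value procedure we give a necessary and sufficient condition on the amount of correlation for uniform FDR control at the nominal level. No signal strength is assumed, and the correlation matrix is unknown and may have long memory. For the Cauchy slab, every sparsity $s_n=o(n)$ is covered.

*AMS classification:* 62C12, 62G10. *Keywords:* empirical Bayes, false discovery rate, sparsity, dependence.

## 1. Introduction

### 1.1. Context

In large-scale testing it is common to fit a sparse prior to the data and to report the coordinates that are unlikely to be null under the fitted model. The usual summaries are the local FDR, or $\ell$-value [8], and the $q$-value [16]. The fitted model is typically wrong in two ways: the signal is not drawn from the prior, and the errors are not independent. We measure the effect of both on the frequentist FDR.

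### 1.2. Setting

We observe
$$X_i=\theta_i+\varepsilon_i,\quad 1\le i\le n,\qquad \varepsilon\sim\mathcal N(0,\Sigma),$$
and test the hypotheses "$\theta_i=0$". The vector $\theta$ belongs to the set $\ell_0[s_n]$ of vectors with at most $s_n\ge1$ nonzero entries. The correlation matrix $\Sigma=(\rho_{ij})$ is unknown, possibly singular, and belongs to
$$\mathcal C_p(\lambda)=\Big\{\Sigma:\ \max_i\sum_{j=1}^n|\rho_{ij}|^p\le\lambda\Big\},$$
where $p\ge1$ is fixed and $\lambda=\lambda_n\ge1$ may grow.

Independence is the case $\lambda=1$. A correlation matrix with operator norm at most $\lambda$ lies in $\mathcal C_2(\lambda)$. A stationary sequence or field whose correlations decay at any polynomial rate lies in $\mathcal C_p(\lambda)$ for some $p$ and a bounded $\lambda$. This includes fractional Gaussian noise of every Hurst index.

### 1.3. Earlier frequentist results

The closest work is that of Castillo and Roquain [7], who calibrate a spike and slab prior by the marginal likelihood method of Johnstone and Silverman [12]. Let $\kappa\in[1,2]$ be the tail index of the slab and $t$ the cutoff. For independent noise and $s_n\le n^\upsilon$ with $\upsilon<1$, their Theorems 1 and 2 bound the FDR uniformly over $\ell_0[s_n]$ by
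$$C\frac{\log\log n}{(\log n)^{\kappa/2}}\quad(\ell\text{-values}),\qquad Ct\log(1/t)\quad(q\text{-values}).\tag{1}$$
They obtain the bound $Ct$ for a modified $q$-value rule.

Abraham, Castillo and Roquain [1, 2] reach $s_n=o(n)$ and sharp constants under conditions on the signal strength. They point out in [1, Section 3.3] that the first bound in (1) has no matching lower bound. Banerjee, Castillo and Villers [3] obtain related results for the horseshoe. The theory in these papers is for independent noise.

Empirical Bayes with correlated noise is studied in [17], where the method is modified to account for correlation, and in [10], through composite marginal likelihood. For recent results on the Benjamini–Hochberg procedure [5] under Gaussian dependence, see [13, 15].

### 1.4. Aim and results

We keep the procedures of [7] unchanged. Their behaviour is governed by
$$L_n=\frac{\log(n/s_n)}{(\log n)^{1-\kappa/2}}.$$
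Suppose $\log s_n/\log n\to\upsilon\in(0,1]$. Under the assumptions of Section 2.2 we prove the following.

- The worst-case FDR of the $\ell$-value procedure has exact order $\min\{1,\lambda_nt^{1-\sqrt\upsilon}/L_n\}$ (Theorem 1).
- The worst-case FDR of the $q$-value procedure tends to $t$ for every $t$ if and only if $\lambda_n=o(L_n)$. Otherwise no bound of the form $Ct$ holds (Theorem 2).

### 1.5. Organisation

Section 2 defines the procedures, Section 3 states the results and Section 4 discusses them. Section 5 collects the tools used in the proofs of Section 6. The lemmas are proved in the supplement that follows the references.

### 1.6. Notation

The standard normal density and upper tail are $\phi$ and $\bar\Phi$. The support of $\theta$ is $S_0$, and $d_n=\log(n/s_n)$. The symbols $P_\mu,E_\mu$ refer to one observation $X\sim\mathcal N(\mu,1)$, and $T_\mu(y)=P_\mu(|X|\ge y)$.

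Unless stated otherwise, the constants $c,C$ and those in $\lesssim,\asymp$ depend only on the slab, $\upsilon$ and $p$. Inequalities hold for $n$ beyond a rank that may also depend on $t$, on other fixed parameters, and on the sequences $(s_n)$ and $(\lambda_n)$.

### 1.7. Origin and novelty of the arguments

Locating the estimated weight through the expected score comes from [12, 7]. Conditioning on one null statistic is a standard device in FDR theory [6, 9]. Our moment bound uses the diagram method of Taqqu [18] and Bardet and Surgailis [4], together with a partition argument of Lovász [14].

Three steps are specific to this paper. First, we compare the drift of the score with its fluctuations through the expected number of exceedances, which requires no polynomial sparsity. Second, we show that this comparison survives conditioning on a false discovery, which removes the factor $\log\log n$. Third, we construct least favourable configurations.

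## 2. Preliminaries

### 2.1. Procedures and FDR

The prior is $((1-w)\delta_0+w\gamma)^{\otimes n}$. Let $g=\gamma*\phi$ and $\bar G(x)=\int_x^\infty g$, and set
$$\ell(x;w)=\frac{(1-w)\phi(x)}{(1-w)\phi(x)+wg(x)},\qquad q(x;w)=\frac{(1-w)\bar\Phi(|x|)}{(1-w)\bar\Phi(|x|)+w\bar G(|x|)}.$$
The weight is estimated as if the noise were independent:
$$\hat w=\operatorname*{argmax}_{w\in[1/n,1]}\ \sum_{i=1}^n\log\{(1-w)\phi(X_i)+wg(X_i)\}.$$
The procedure $\varphi^\ell_t$ rejects hypothesis $i$ when $\ell(X_i;\hat w)\le t$, and $\varphi^q_t$ rejects it when $q(X_i;\hat w)\le t$.

The false discovery proportion (FDP) is the number of rejected true nulls divided by the number of rejections, with $0/0=0$. We study the worst-case FDR
$$\mathfrak F_n(\varphi)=\sup_{\theta\in\ell_0[s_n]}\ \sup_{\Sigma\in\mathcal C_p(\lambda_n)}E_{\theta,\Sigma}\,\mathrm{FDP}(\varphi).$$

### 2.2. Assumptions

The conditions on the slab are those of [7]. The density $\gamma$ is symmetric and unimodal, $\log\gamma$ is Lipschitz, $y^2\gamma(y)$ is bounded, and $\int_y^\infty\gamma\asymp y^{\kappa-1}\gamma(y)$ as $y\to\infty$ for some $\kappa\in[1,2]$.

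By [12, Lemma 1] and [7, Section 7.1], the density $g$ is then positive, even and eventually decreasing. The ratios $g/\phi$ and $\bar G/\bar\Phi$ increase to infinity on $[0,\infty)$. Moreover, for some $\Lambda>0$,
$$|(\log g)'|\le\Lambda,\qquad \bar G(y)\asymp y^{\kappa-1}g(y)\quad(y\ge1).\tag{2}$$

Our sparsity condition is
$$L_n\to\infty,\qquad H_n:=\sup_{1\le y\le2\sqrt{\log n}}\frac{\int_0^yx^2g(x)\,dx}{y^2\,\bar G(y)}\le (n/s_n)^{1/5}\ \text{ for large } n.\tag{S}$$
Since $H_n\le1/\bar G(2\sqrt{\log n})$, (2) gives $\log H_n\lesssim(\log n)^{1-\kappa/2}$ if $\kappa<2$, and $\log H_n\lesssim\log\log n$ if $\kappa=2$. So (S) holds in each of the following cases.

- The slab is arbitrary and $s_n\le n^\upsilon$ with $\upsilon<1$. Then $L_n\asymp(\log n)^{\kappa/2}$.
- The slab is Cauchy or quasi-Cauchy and $s_n=o(n)$. Then $H_n$ is bounded and $L_n=\log(n/s_n)$.
- $\kappa<2$ and $L_n\to\infty$. For the Laplace slab this reads $\log(n/s_n)/\sqrt{\log n}\to\infty$.

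## 3. Main results

**Theorem 1.** *Assume (S) and $\limsup_n\log s_n/\log n\le\upsilon$, where $\upsilon\in(0,1]$. Let $\lambda_n\ge1$ be arbitrary. There is $C=C(\gamma,\upsilon,p)$ such that, for every $t\in(0,3/4]$ and all large $n$,*
$$\mathfrak F_n(\varphi^\ell_t)\le C\min\Big\{1,\frac{\lambda_n\,t^{1-\sqrt\upsilon}}{L_n}\Big\}.$$
*If $\log s_n/\log n\to\upsilon$, the reverse inequality holds with a constant $c=c(\gamma,\upsilon)>0$ in place of $C$.*

For independent noise and $s_n=\lfloor n^\upsilon\rfloor$ with $\upsilon<1$, the first bound in (1) is thus replaced by the exact order $t^{1-\sqrt\upsilon}(\log n)^{-\kappa/2}$. The same order holds for all polynomially decaying correlations.

**Theorem 2.** *Assume (S).*

*(i) If $\lambda_n=o(L_n)$, then for every $t\in(0,1)$,*
$$\limsup_n\mathfrak F_n(\varphi^q_t)\le t.$$
*If in addition $s_n\to\infty$, then $\mathfrak F_n(\varphi^q_t)\to t$.*

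*(ii) If $\limsup_n\lambda_n/L_n>0$ and $\log s_n/\log n\to\upsilon\in(0,1]$, there is $c>0$, not depending on $t$, such that for all small $t$,*
$$\limsup_n\mathfrak F_n(\varphi^q_t)\ge\begin{cases}c\,t\log(1/t)&\text{if }\upsilon<1,\\ c&\text{if }\upsilon=1.\end{cases}$$

The modified $q$-value rule of [7] either agrees with $\varphi_t^q$ or rejects nothing, so it inherits the upper bound in (i). The matrices used in our lower bounds have operator norm at most $\lambda_n$. Both theorems therefore remain true with $\mathcal C_p(\lambda_n)$ replaced by $\{\Sigma:\|\Sigma\|_{\rm op}\le\lambda_n\}$.

**Remark.** The condition $L_n\to\infty$ is necessary for $\mathfrak F_n(\varphi^\ell_t)\to0$ when $\kappa<2$ or the slab is (quasi-)Cauchy. Suppose $L_n$ is bounded along a subsequence. Theorem 1, applied with $\lambda_n=1$ to a smaller sparsity, bounds $\mathfrak F_n(\varphi^\ell_t)$ below by $c/L_n'$ along this subsequence, where $L_n'\to\infty$ as slowly as we wish.

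## 4. Discussion

Both procedures tolerate correlation up to the same scale $L_n$. Long memory costs at most a constant factor. The least favourable configurations consist instead of clusters of strongly correlated signals lying just below the rejection threshold. Such a cluster raises $\hat w$ without producing any true discovery.

Our results are asymptotic for fixed $t$, and we do not identify the leading constant in Theorem 1. For $\lambda_n\ge2$ the lower bounds use perfectly correlated blocks. We do not know how much larger $\lambda_n$ may be when $\Sigma$ is bounded away from singularity.

## 5. Preliminaries for the proofs

### 5.1. Thresholds and score

Put $B=g/\phi$, $\beta=B-1$ and $r=t/(1-t)$. For small $w$, define $\xi_w,\chi_w>0$ by
$$B(\xi_w)=1/w,\qquad(\bar\Phi/\bar G)(\chi_w)=rw/(1-w).$$
At weight $w$, the $q$-value rule thresholds $|X_i|$ at $\chi_w$. The $\ell$-value rule thresholds it at $\xi_{rw/(1-w)}$, which lies in $[\xi_{6tw},\xi_{tw}]$ when $t\le3/4$. Both rejection sets grow with $w$.

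Let $R(w)$ and $S(w)$ count the indices with $|X_i|\ge\xi_w$, in $\{1,\dots,n\}$ and in $S_0$ respectively. Set
$$N(w)=ER(w),\qquad N_1(w)=ES(w),\qquad N_0(w)=2n\bar\Phi(\xi_w).$$

Define
$$h_w=\frac{w\beta}{1+w\beta},\qquad Z(w)=\sum_{i=1}^nh_w(X_i).$$
The concave function maximised by $\hat w$ has derivative $Z(w)/w$. Hence, for $w\in(1/n,1)$,
$$Z(w)<0\ \Rightarrow\ \hat w<w,\qquad Z(w)>0\ \Rightarrow\ \hat w>w.\tag{3}$$

For $w\le1/2$, the function $h_w$ increases with $|x|$ and satisfies $|h_w|\le1$ and $|h_w|\lesssim wB$. Also, $h_w/w$ is nonincreasing in $w$. Direct computation gives
$$2h_{w/2}-h_w=h_wh_{w/2}\ge\tfrac1{15}\mathbf 1\{|x|\ge\xi_w\},\tag{4}$$
$$k_w:=h_w+\frac w{1-w}=\int_0^\infty\frac{\mathbf 1\{wB\ge u\}}{(1-w+u)^2}\,du,\qquad \tfrac12(1\wedge wB)\le k_w\le4(1\wedge wB).\tag{5}$$

The expected score is $z(w):=EZ(w)=D(w)-W(w)$, where
$$W(w)=-nE_0h_w,\qquad D(w)=\sum_{j\in S_0}(E_{\theta_j}h_w-E_0h_w)\in[0,2s_n].$$
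The ratio $W(w)/w$ is nondecreasing.

### 5.2. Deterministic estimates

**Lemma 1.** *As $w\to0$, the following hold.*

*(a) $\xi_w^2\sim2\log(1/w)$ and $W(w)\sim2nw\bar G(\xi_w)\asymp\xi_w^\kappa N_0(w)$. In particular $W(w)=o(nw)$, and both $W(w)$ and $N_0(w)$ are of the form $nw^{1+o(1)}$.*

*(b) If $\log(v/w)=o(\xi_w)$, then $\xi_v-\xi_w\to0$, $W(v)/v\sim W(w)/w$ and $N_0(v)/v\sim N_0(w)/w$.*

*(c) $(\bar\Phi/\bar G)(\xi_w)\asymp w/\xi_w^\kappa$ and $2n\bar\Phi(\chi_w)\sim rW(w)$.*

**Lemma 2.** *For small $w$, $a\in[0,1]$, $|\mu|\ge(1-a)\xi_w$ and $0<u\le1$,*
$$P_\mu(wB(X)\ge u)\le2\,T_\mu(\xi_w)\,u^{-a-C/\xi_w}.$$
*In particular, $E_\mu h_w^2\lesssim E_\mu(1\wedge wB)^2\lesssim T_\mu(\xi_w)$ for every $\mu$.*

Let $I_n=[1/n,(s_n/n)^{1/4}]$. On $I_n$ we have $d_n\lesssim\xi_w^2\le4\log n$, so that
$$L_n\lesssim d_n\,\xi_w^{\kappa-2}\lesssim\xi_w^\kappa.\tag{6}$$

**Lemma 3.** *Under (S), uniformly over $w\in I_n$ and $\theta\in\ell_0[s_n]$,*
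$$D(w)\le o(W(w))+C\,\xi_w^\kappa N_1(w)/L_n.\tag{7}$$
*If also $\limsup_n\log s_n/\log n\le\upsilon$, then for fixed $t\in(0,1)$ and large $n$,*
$$N_1(w)\le Ct^{-\sqrt\upsilon}N_1(tw/2)+N_0(w).\tag{8}$$

### 5.3. Fluctuations under dependence

Put $\alpha=1/(2p)$. For $y\ge0$ let $U_y=\#\{i\le n:|\varepsilon_i|\ge y\}$, and let $P^y$ be the probability with density $U_y/(2n\bar\Phi(y))$ with respect to $P$. Thus $P^0=P$. The symbol $E$ still denotes expectation under $P$.

**Lemma 4.** *Let $\Sigma\in\mathcal C_p(\lambda)$, $I\subset\{1,\dots,n\}$ and $w$ be small. Let $F$ be either $\sum_{i\in I}\mathbf 1\{|X_i|\ge\xi_w\}$ or $\sum_{i\in I}h_w(X_i)$, and put $M=\sum_{i\in I}T_{\theta_i}(\xi_w)$.*

*(a) $\|F-EF\|_2\lesssim(\lambda M)^{1/2}+\lambda^\alpha M^{1-\alpha}$.*

*(b) If $m$ is even, $\lambda\le(\log n)^2$ and $2\bar\Phi(y)\ge n^{-2}$, then*
$$\|F-EF\|_{L^m(P^y)}\le C_m(\lambda+\lambda^\alpha M^{1-\alpha}).$$

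**Lemma 5.** *Assume (S) and $\lambda_n\le L_n$. Fix $r'>0$, let $v\in I_n$ be deterministic, and set*
$$U=\#\{i\notin S_0:\ 2\bar\Phi(|X_i|)\le r'S(v/4)/n\}.$$
*Then $E[U/(U+S(v))]\le r'/(1+r')+o(1)$, uniformly in $v$, $\theta\in\ell_0[s_n]$ and $\Sigma\in\mathcal C_p(\lambda_n)$.*

### 5.4. Block configurations

Given an integer $b\ge1$, let $J=\lfloor(s_n-1)/b\rfloor$. Form $J$ blocks of $b$ coordinates, all with mean $\mu\ge0$. The coordinates of a block share one noise variable. The other coordinates are null, and all distinct noise variables are independent. Then $\Sigma\in\mathcal C_p(b)$.

For fixed $A>0$, define $x_A$ by $J\bar\Phi(x_A)=A$. Let $\mathcal E_y$ be the event that every block observation has modulus below $y$. For large $J$,
$$0\le\mu\le y-x_A\quad\Longrightarrow\quad JT_\mu(y)\le2A\ \text{ and }\ P(\mathcal E_y)\ge e^{-3A}.\tag{9}$$
We have $E[Z(w)\mid\mathcal E_y]=\Delta(\mu,y,w)-W(w)$, where
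$$\Delta(\mu,y,w)=Jb\,\big\{E_\mu[h_w(X)\mid|X|<y]-E_0h_w(X)\big\}.$$
The function $\Delta$ is continuous, and $\Delta(0,y,w)\le0$.

**Lemma 6.** *Assume (S), $\log s_n/\log n\to\upsilon\in(0,1]$ and $b=O(L_n)$. Let $y=y_n$ satisfy $\log(n\bar\Phi(y))=o(d_n)$. Let $w=w_n$ be such that $\vartheta=wB(y)$ is bounded and $\liminf\vartheta y^\kappa>0$. Then*
$$\Delta(y-x_A,y,w)\ge c\,A\,b\,\frac{\log n}{d_n}\,\min(\vartheta,\vartheta^{\sqrt\upsilon})-o(W(w)),$$
*with $c=c(\gamma,\upsilon)>0$.*

## 6. Proof of the main results

### 6.1. Heuristic

This paragraph is only a guide to the proofs. At weight $w$, the $q$-value rule makes about $rW(w)$ false discoveries, and the $\ell$-value rule makes of the order of $tW(w)/\xi_w^\kappa$. The score equation equates $W(\hat w)$ with the contribution of the signals. If this contribution comes from rejected signals, each of which contributes at most one, the $q$-value FDP is at most about $r/(1+r)=t$. The proofs control the contribution of the signals that are not rejected.

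### 6.2. Upper bound in Theorem 1

Fix $\theta$ and $\Sigma$. We may assume $\lambda\le L_n/t$, since otherwise the bound is trivial. Then Lemma 4(b) applies. We use it with a fixed even $m\ge6/\alpha$.

**Step 1: an upper bound on $\hat w$.** By Lemma 1(a),
$$z(1/n)\ge-o(1),\qquad z\big((s_n/n)^{1/2}\big)\le2s_n-s_n(n/s_n)^{1/2-o(1)}<-\lambda.$$
Choose $w_0$ between these two points with $z(w_0)=-\lambda$. Since $W(w_0)\ge1$, we have $nw_0\to\infty$.

Let $w_k=2^kw_0$ for $k\le k_n$, where $k_n$ is the largest integer with $2^{k_n}\le d_n^2$. By (4) and induction,
$$z(w_k)\le-2^k\lambda-N(w_k)/15,\qquad 1\le k\le k_n.$$
For any $y$ with $2\bar\Phi(y)\ge n^{-2}$, (3), Lemma 4(b) and Markov's inequality give
$$P^y(\hat w\ge w_k)\lesssim\Big(\frac{\lambda+\lambda^\alpha N(w_k)^{1-\alpha}}{2^k\lambda+N(w_k)}\Big)^m\lesssim2^{-k\alpha m}\le2^{-6k}.\tag{10}$$

**Step 2: a lower bound on the number of rejections.** Put $N_*=N(tw_0/2)$ and $\omega=\lambda/(\lambda+N_*)$. Let $\mathcal G$ be the event that at least $N_*/2$ hypotheses are rejected. We claim that, for the same $y$,
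$$P^y(\mathcal G^c)\lesssim\omega^6.\tag{11}$$
This is trivial if $N_*<30\lambda$. Otherwise $N(w_0)\ge N_*\ge30\lambda$, and (4) gives
$$z(w_0/2)\ge\tfrac12\big(-\lambda+N(w_0)/15\big)\ge N(w_0)/60.$$
By (3), $\mathcal G$ contains $\{Z(w_0/2)>0\}\cap\{R(tw_0/2)\ge N_*/2\}$. By Lemma 4(b), each of these two events fails with $P^y$-probability $\lesssim(\lambda/N_*)^{\alpha m}$. This proves (11).

**Step 3: summing over scales.** Let $\mathcal A_0=\{\hat w<w_1\}$ and $\mathcal A_k=\{w_k\le\hat w<w_{k+1}\}$ for $1\le k<k_n$. On $\mathcal A_k$ there are at most $U_{y_k}$ false discoveries, where $y_k=\xi_{6tw_{k+1}}$. On $\mathcal G$, the reciprocal of a nonzero number of rejections is at most $3/(1+N_*)\le3\omega$. By the definition of $P^y$,
$$\mathrm{FDR}\le P(\hat w\ge w_{k_n})+\sum_{k<k_n}N_0(6tw_{k+1})\big\{3\omega P^{y_k}(\mathcal A_k)+P^{y_k}(\mathcal A_k\cap\mathcal G^c)\big\}.$$
By (10) and (11), the term in braces is $\lesssim2^{-3k}\omega$. By Lemma 1(b), $N_0(6tw_{k+1})\lesssim2^ktN_0(w_0)$. Therefore
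$$\mathrm{FDR}\lesssim d_n^{-12}+\omega\,t\,N_0(w_0).\tag{12}$$

Finally, $W(w_0)=\lambda+D(w_0)$. Insert (7) and (8), and note that $\xi_{w_0}^\kappa N_0(w_0)/L_n=o(W(w_0))$. This gives
$$W(w_0)\lesssim\lambda+\xi_{w_0}^\kappa t^{-\sqrt\upsilon}N_*/L_n.$$
Dividing by $\xi_{w_0}^\kappa$ and using (6), we get $N_0(w_0)\lesssim t^{-\sqrt\upsilon}(\lambda+N_*)/L_n$. Since $d_n^{-12}=o(1/L_n)$, (12) yields $\mathrm{FDR}\lesssim\lambda t^{1-\sqrt\upsilon}/L_n$. ∎

### 6.3. Proof of Theorem 2(i)

Fix $\delta\in(0,1/4)$. In this subsection constants may depend on $t$ and $\delta$, and all limits are uniform in $(\theta,\Sigma)$. Put
$$\eta=(\lambda/L_n)^{1/4}\to0,\qquad A_n=\eta^2L_n=\lambda/\eta^2\to\infty.$$

Define $w_0$ by $W(w_0)=\delta$, so that $nw_0\to\infty$. Let $w_k=(1+\delta)^kw_0$, up to the first index $k_n$ with $w_{k_n}\ge(s_n/n)^{1/2}$. Set
$$W_k=W(w_k)\ge\delta(1+\delta)^k,\qquad v_k=\eta\,\xi_{w_k}^\kappa w_k.$$
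By (6), $v_k/w_k\to\infty$, and $v_k\in I_n$. Lemma 1 gives
$$\chi_{w_k}\le\xi_{v_k},\qquad2n\bar\Phi(\chi_{w_{k+1}})\le r(1+2\delta)W_k.\tag{13}$$
Call the index $k$ *rich* if $N_1(v_k)\ge A_nW_k$. This is a deterministic property.

**Step 1: a good event.** Consider the following conditions:

1. $\sum_{i\notin S_0}h_{w_k}(X_i)\le-(1-\delta)W_k$.
2. At most $\delta A_nW_k$ nulls satisfy $|X_i|\ge\chi_{w_{k+1}}$.
3. If $k$ is rich, then $S(v_k)\ge A_nW_k/2$.

Apply Chebyshev's inequality with Lemma 4(a). In the first condition the mean is $-(1+o(1))W_k$ and $M\lesssim W_k/L_n$. In the second, $M\lesssim W_k$. In the third, $M\ge A_nW_k$. Each condition therefore fails with probability $\lesssim(\eta^2/W_k)^{1/p}$, and these bounds sum over $k$ to $o(1)$.

We work on the event where all the conditions hold. There $Z(w_{k_n})\le s_n-(1-\delta)W_{k_n}<0$, so $\hat w<w_{k_n}$.

The event $\{\hat w<w_0\}$ contributes at most $2n\bar\Phi(\chi_{w_0})\le2r\delta$ to the FDR. Outside it, let $\hat k$ be such that $w_{\hat k}\le\hat w<w_{\hat k+1}$. If $\hat k$ is rich, then conditions 2 and 3 and (13) give $\mathrm{FDP}\le2\delta$.

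It remains to treat the case $\hat k\ge k_*$, where $k_*$ is the first index that is not rich. Write $v=v_{k_*}$.

**Step 2: signals below the threshold.** For all $w\le1/2$,
$$h_w\le\mathbf 1\{vB\ge4\}+\frac wv\,(h_v+10h_v^2).\tag{14}$$
This is clear where $vB\ge4$. Elsewhere it follows from
$$\frac{h_w}w-\frac{h_v}v=\frac{(v-w)\beta^2}{(1+w\beta)(1+v\beta)}\le\frac{10h_v^2}v.$$

Let $Y=\sum_{j\in S_0}(h_v+10h_v^2)(X_j)$. Lemmas 2 and 4(a) give
$$EY_+\le D(v)+C(\lambda+N_1(v)).$$
We have $W(v)\sim\eta\xi_v^\kappa W_{k_*}$, $N_1(v)<\eta^2L_nW_{k_*}$ and $\lambda=\eta^4L_n$. So (6) and (7) give $EY_+=o(W(v))$.

With probability tending to one, we thus have $Y\le\delta W(v)/2$. Since $W(v)/v\sim W_{k_*}/w_{k_*}\le W_k/w_k$, this implies $(w_k/v)Y\le\delta W_k$ for all $k\ge k_*$.

**Step 3: conclusion.** By (3), $Z(w_{\hat k})\ge0$. Condition 1 and (14) then give
$$(1-\delta)W_{\hat k}\le\sum_{j\in S_0}h_{w_{\hat k}}(X_j)\le S(v/4)+\delta W_{\hat k}.$$
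By (13), every rejected null satisfies $2\bar\Phi(|X_i|)\le r'S(v/4)/n$, where $r'=r(1+2\delta)/(1-2\delta)$. There are at least $S(v)$ true discoveries, because $\chi_{\hat w}\le\xi_v$. Lemma 5 now yields
$$\limsup_n\mathfrak F_n(\varphi_t^q)\le2r\delta+2\delta+\frac{r'}{1+r'}.$$
The right side tends to $t$ as $\delta\to0$.

For the matching lower bound we use [7, Theorem 3]. It states that the FDR of $\varphi_t^q$ tends to $t$ if $\Sigma=I$ and $\theta$ has exactly $s_n'$ nonzero entries, all of modulus at least $a\sqrt{2\log(n/s_n')}$. Here $a>1$, $s_n'\to\infty$ and $s'_n\le n^{\upsilon'}$ for some $\upsilon'<1$. Take $s_n'=s_n\wedge\lfloor\sqrt n\rfloor$. ∎

### 6.4. Lower bound in Theorem 1

Use the block configuration with $b=\lfloor\lambda_n\wedge(L_nt^{\sqrt\upsilon-1})\rfloor$. The constant $A=A(\gamma,\upsilon)$ will be taken large. Define $y_1$ by
$$n\bar\Phi(y_1)=b\,t^{1-\sqrt\upsilon}/L_n\in[t/L_n,1].$$
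It suffices to find a configuration with $\mathrm{FDR}\gtrsim n\bar\Phi(y_1)$.

**Step 1: calibration.** For $y\in[x_A,y_1]$, put $\mu=y-x_A$ and $w=1/(12tB(y))$, so that $y=\xi_{12tw}$. At $y=x_A$ we have $\Delta(\mu,y,w)\le0<W(w)$. At $y=y_1$, Lemma 1 and Lemma 6 with $\vartheta=1/(12t)$ give
$$W(w)\asymp b\,t^{-\sqrt\upsilon}\frac{\log n}{d_n},\qquad\Delta(\mu,y,w)\ge cA\,b\,t^{-\sqrt\upsilon}\frac{\log n}{d_n}-o(W(w)).$$
For large $A$, there is therefore $y\in(x_A,y_1)$ with $\Delta(\mu,y,w)=W(w)$. Fix this $y$. Then $w\to0$ and $nw\to\infty$. Write $\tilde P,\tilde E$ for conditioning on $\mathcal E_y$, so that $\tilde EZ(w)=0$.

**Step 2: locating $\hat w$.** Let $Q=\sum_i\tilde Eh_w(X_i)^2$. A block observation falls in $[y-1/y,y)$ with probability at least $\phi(x_A)/y\ge Ax_A/(Jy_1)\gtrsim A/J$. On this interval $h_w\gtrsim1$, since $wB(y)\ge1/9$ and $(\log B)'(x)\le x+\Lambda$. Hence $Q\gtrsim Ab$.

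The functions $h_{w/2},h_w,h_{2w}$ have the same sign and comparable moduli. So (4) gives
$$\tilde EZ(w/2)\ge cQ,\qquad\tilde EZ(2w)\le-cQ.$$
Under $\tilde P$ the blocks and the nulls remain independent, so both variances are $\lesssim bQ$. Fixing the value of one null coordinate changes the means by at most $2$ and does not increase the variances.

Let $\mathcal G=\{Z(w/2)>0>Z(2w)\}$. For large $A$, Chebyshev's inequality gives
$$\tilde P(\mathcal G^c\mid X_i)\le Cb/Q\le1/2\qquad\text{for every null } i.$$

**Step 3: a false discovery.** Let $U$ be the number of nulls with $|X_i|\ge\xi_{tw/2}$. It is binomial and independent of $\mathcal E_y$. By Lemma 1(b), $EU\gtrsim n\bar\Phi(y)\ge n\bar\Phi(y_1)$.

Step 2 gives $\tilde E[U\mathbf 1_{\mathcal G}]\ge EU/2$. By Cauchy–Schwarz,
$$\tilde P(U\ge1,\ \mathcal G)\ge\frac{(EU)^2}{4E[U^2]}\ge\frac{1\wedge EU}8.$$
On $\mathcal E_y\cap\mathcal G$ we have $\hat w\in(w/2,2w)$, so the rejection threshold lies in $[y,\xi_{tw/2}]$. No signal is then rejected, and $\mathrm{FDP}=1$ whenever $U\ge1$. Together with (9), this proves the claim. ∎

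### 6.5. Proof of Theorem 2(ii)

Work along a subsequence on which $\lambda_n\ge c_0L_n$ for some $c_0>0$. Constants may now depend on $c_0$, but not on $t\le1/2$.

Use the block configuration with $b=\lfloor c_0L_n\rfloor$, and give one further independent coordinate the mean $n$. For this coordinate, $h_w(X_i)\to1$ in probability at all the weights used below. If no block is rejected and some null is, then $\mathrm{FDP}\ge1/2$.

**Case 1: $\upsilon=1$.** Define $w$ by $W(w)=1/t$, and let $y=\chi_{2w}$. By Lemma 1(c), $n\bar\Phi(y)\asymp1$ and $\vartheta=wB(y)\asymp1/(ty^\kappa)$. Lemma 6 gives
$$\Delta(y-x_A,y,w)\ge cA/t-o(1),$$
which exceeds $1/t$ for a large constant $A$. Choose $\mu\in(0,y-x_A)$ with $\Delta(\mu,y,w)=1/t-1$.

Conditionally on $\mathcal E_y$, the score $Z(w)$ then has mean $o(1)$. Apply (4), and keep only the added coordinate on its right side. The conditional mean of $Z(w/2)$ is at least $1/2-o(1)$, and that of $Z(2w)$ is at most $-1+o(1)$.

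By Lemma 2, used at $1/B(y)$ for the blocks, the conditional variances are
$$\lesssim o(1)+N_0(2w)+Jb^2\vartheta^2T_\mu(y)\lesssim o(1)+A\Big(\frac{d_n}{t\log n}\Big)^2.$$
This tends to zero because $\upsilon=1$. So $\hat w\in(w/2,2w)$ with conditional probability tending to one, and then no block is rejected.

The number of nulls with $|X_i|\ge\chi_{w/2}$ is binomial, with mean tending to $r/(2t)\ge1/2$. It is nonzero with probability at least $1/3$. Hence $\liminf\mathrm{FDR}\ge e^{-3A}/6$.

**Case 2: $\upsilon<1$.** Define $w$ by $W(w)=1$. Let $y=\xi_{bw}$ and $\mu=y-x_A$, so that $x_A/y\to\sqrt\upsilon$. For the $j$th block, with observation $X^{(j)}$, put $Y_j=bwB(X^{(j)})$.

Lemma 2 with $a=(1+\sqrt\upsilon)/2$ gives $J\,E(1\wedge Y_1)\lesssim A$. Fix $A$ so small that $P(\sum_jY_j>1/4)\le1/2$.

On $[1/2,1]$, the density of $Y_1$ is at least $\phi(x_A)/(y+\Lambda)\gtrsim1/J$. For $x\le1/8$, define
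$$\mathcal B_x=\Big\{1-2x<\sum_jY_j\le1-x\Big\}.$$
The events $\mathcal B_x\cap\{\sum_{k\ne j}Y_k\le1/4\}$, $j\le J$, are disjoint. Each has probability $\gtrsim x/J$, by conditioning on $(Y_k)_{k\ne j}$. Thus $P(\mathcal B_x)\gtrsim x$.

Fix $u>0$. The nulls contribute $-u+o_P(1)$ to $Z(uw)$, since their variance is $\lesssim N_0(uw)\to0$. On $\mathcal B_x$ we have $wB(X^{(j)})\le1/b\to0$ for every block. Also $s_nw\to0$. It follows that, on $\mathcal B_x$,
$$Z(uw)=1-u\Big(1-\sum_jY_j\Big)+o_P(1).$$
By (3), $w/(4x)<\hat w<2w/x$ on $\mathcal B_x$, outside an event of probability $o(1)$.

On $\mathcal B_x$ all block observations have modulus below $y$, and $(\bar\Phi/\bar G)(y)\asymp bw/y^\kappa\gtrsim w$. So no block is rejected if $x\ge Ct$ with $C$ large.

Independently of $\mathcal B_x$, some null satisfies $|X_i|\ge\chi_{w/(4x)}$ with probability tending to $1-e^{-r/(4x)}\gtrsim t/x$. The events $\mathcal B_x$ for dyadic $x\in[Ct,1/8]$ are disjoint. Summing over them gives, for small $t$,
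$$\liminf\mathrm{FDR}\gtrsim\sum_xx\cdot\frac tx\gtrsim t\log(1/t).\qquad∎$$

# Supplement

## S-1. Threshold properties

By (2), for $0\le x\le y$ and $y\ge4\Lambda$,
$$\log\frac{B(y)}{B(x)}=\big(1+O(1/y)\big)\frac{y^2-x^2}2,\qquad\log\frac{B(y)}{B(x)}\ge\frac{y(y-x)}4.\tag{15}$$

**Proof of Lemma 1.** (a) The equivalent of $\xi_w^2$ follows from (15). Since $h_w/w=\beta(1-h_w)$ and $E_0\beta=0$, we have
$$(1-w)\frac{W(w)}{nw}=\int gh_w.$$
By (15),
$$\big|h_w(x)-\mathbf 1\{|x|\ge\xi_w\}\big|\lesssim e^{-|\log wB(x)|}\le e^{-\xi_w||x|-\xi_w|/4}.$$
As $\log g$ is Lipschitz, $\int gh_w=2\bar G(\xi_w)+O(g(\xi_w)/\xi_w)\sim2\bar G(\xi_w)$. Mills' ratio gives $N_0(w)\sim2nwg(\xi_w)/\xi_w$, and (2) completes the proof.

(b) By (15), $\xi_v-\xi_w\to0$. Both $\log g$ and $\log\bar G$ are Lipschitz, so the equivalents just obtained give the claim.

(c) The first statement follows from Mills' ratio and (2). It implies $\xi_{v}\le\chi_w\le\xi_w$ for $v=w\xi_w^3$ and small $w$. So $\chi_w-\xi_w\to0$, and
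$$2n\bar\Phi(\chi_w)=\frac{2nrw}{1-w}\bar G(\chi_w)\sim rW(w).\qquad∎$$

**Proof of Lemma 2.** Take $\mu\ge0$, $y=\xi_w$ and $0\le x\le y$. The hazard bound $\phi(s)/\bar\Phi(s)\le1+s_+$ gives
$$T_\mu(x)\le2\bar\Phi(x-\mu)\le2T_\mu(y)\exp\Big\{\int_x^y\big(1+(s-\mu)_+\big)\,ds\Big\}.$$
We have $(s-\mu)_+\le as$ on $[0,y]$. So the exponent is at most $(a+2/y)(y^2-x^2)/2$, which by (15) is at most $(a+C/y)\log\{B(y)/B(x)\}$.

Choose $x$ with $wB(x)=u$, or $x=0$ if $u<wB(0)$. This proves the first claim. The second follows by taking $a=1$ and integrating against $2u\,du$. ∎

## S-2. The contribution of the signals

**Proof of (7).** Let $y=\xi_w$ and $\mu\ge0$. By (5) and symmetry,
$$E_\mu h_w-E_0h_w\le8we^{-\mu^2/2}\int_0^yg(x)(\cosh\mu x-1)\,dx+4T_\mu(y).$$
The function $(\cosh s-1)/s^2$ increases on $(0,\infty)$. Hence, for $y'\in\{y/2,y\}$,
$$\int_0^{y'}g(x)(\cosh\mu x-1)\,dx\le4e^{\mu y'}H_n\bar G(y).\tag{16}$$

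Consider first the signals with $\mu y\le d_n/2$. By (16) and (S), their integral terms sum to
$$\lesssim s_nw\,e^{d_n/2+d_n/5}\bar G(y)=o(W(w)).$$

Suppose now that $\mu y>d_n/2$. By (16), (2) and (S), the integral over $[0,y/2]$ is
$$\lesssim e^{\mu y}e^{-d_n/4+d_n/5}\,yg(y)\lesssim e^{\mu y}g(y)\,y/d_n.$$
On $[y/2,y]$, (2) gives $g(x)\lesssim g(y)\exp\{Cy^{1-\kappa}(y-x)\}$. By (6), $\mu/y^{1-\kappa}\gtrsim L_n\to\infty$. So the integral over $[y/2,y]$ is $\lesssim e^{\mu y}g(y)/\mu\le2e^{\mu y}g(y)\,y/d_n$.

Finally,
$$wg(y)e^{\mu y-\mu^2/2}=\phi(y-\mu)\le(1+y)T_\mu(y).$$
Summing over the signals gives $D(w)\le o(W(w))+C(1+y^2/d_n)N_1(w)$. Now (6) yields (7). ∎

**Proof of (8).** If $\upsilon=1$, apply Lemma 2 at $tw/2$ with $u=t/2$ and $a=1$.

If $\upsilon<1$, choose $a\in(\sqrt\upsilon,1)$ with $t^{-a}\le2t^{-\sqrt\upsilon}$. The same application of Lemma 2 shows that the signals with $|\theta_j|\ge(1-a)\xi_{tw/2}$ contribute at most $Ct^{-\sqrt\upsilon}N_1(tw/2)$ to $N_1(w)$.

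The other signals contribute at most $s_nw^{a^2+o(1)}$. Since $w\ge1/n$, the ratio of this quantity to $N_0(w)=nw^{1+o(1)}$ is at most $n^{\upsilon-a^2+o(1)}$, which tends to zero. ∎

**Proof of Lemma 6.** We have $y\sim\sqrt{2\log n}$ and $x_A\sim\sqrt{2\upsilon\log n}$. Put $\mu=y-x_A$. By Mills' ratio,
$$\frac{y^2-x_A^2}2=\log\frac{\bar\Phi(x_A)}{\bar\Phi(y)}+O(1)\sim d_n.$$
Hence $\mu\asymp d_n/y$, $\mu y\to\infty$ and $\mu/y\to1-\sqrt\upsilon$. Also $\xi_w-y\to0$ by Lemma 1(b), so $W(w)\asymp nw\bar G(y)$.

Since $k_w\ge0$ and $E_0k_w\le2w$, we have
$$E_\mu[k_w\mid|X|<y]\ge E_\mu[k_w\mathbf 1\{|X|<y\}]\ge E_0k_w-w\mu^2-4T_0(y)+\mathcal I,$$
where
$$\mathcal I=2e^{-\mu^2/2}\int_0^yk_w(x)\phi(x)(\cosh\mu x-1)\,dx.$$

After multiplication by $Jb\le s_n$, the two error terms are $o(W(w))$. For the first, $y^{-2}\lesssim H_n\bar G(y)$ gives $s_nw\mu^2\lesssim(s_n/n)d_n^2H_nW(w)$. For the second, $s_nT_0(y)\asymp(s_n/n)W(w)/(\vartheta y^\kappa)$.

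Let $y'=y\wedge\xi_w$. On $[y/2,y']$ we have $k_w\phi\ge wg(y)/2$ and $\cosh\mu x-1\ge e^{\mu x}/4$. Therefore
$$\mathcal I\gtrsim\frac{wg(y)e^{\mu y'-\mu^2/2}}\mu=\frac{\vartheta\,\phi(x_A)}\mu\,e^{-\mu(y-y')}.$$
By (15), $e^{-\mu(y-y')}=(1\vee\vartheta)^{\sqrt\upsilon-1+o(1)}$. It remains to note that $J\phi(x_A)\ge Ax_A$ and $x_A/\mu\gtrsim(\log n)/d_n$. ∎

## S-3. Moment bounds

We use three classical Gaussian facts, for which see [11]. Let $\mathrm{He}_k$ denote the Hermite polynomials.

- *Diagram formula.* For jointly Gaussian standard variables and polynomials $f_l$,
$$E\prod_lf_l(\varepsilon_l)=\sum_{(n_e)}\prod_e\frac{\rho_e^{n_e}}{n_e!}\prod_lE[f_l(\varepsilon_l)\mathrm{He}_{k_l}(\varepsilon_l)].\tag{17}$$
Here $e$ runs over pairs of indices, $n_e\ge0$ and $k_l=\sum_{e\ni l}n_e$.
- *Hypercontractivity.* $\|\mathrm{He}_k\|_s\le(s-1)^{k/2}\sqrt{k!}$ for $s\ge2$.
- *Its two-function form.* If $|\rho_{ij}|\le1/2$, then $P(\varepsilon_i\in E,\varepsilon_j\in E')\le\{P(\varepsilon_i\in E)P(\varepsilon_j\in E')\}^{2/3}$.

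**Proof of Lemma 4.** We first treat counts. Write $F-EF=\sum_{i\in I}Y_i$, where $Y_i$ is the centred indicator of an event that depends on $\varepsilon_i$ and has probability $\pi_i$. Fix an even $m$, and put $\tau=1/(16pm)$ and $\sigma=1/(1-\alpha)$. The exponents $\sigma$ and $2p$ are conjugate.

*Step 1: partition.* Split $I$ into $K=\lceil\lambda\tau^{-p}\rceil$ classes so as to minimise the sum of $|\rho_{ij}|^p$ over pairs $i\ne j$ in a common class. Moving one index cannot lower this sum. So for every class $\Gamma$ and every $i\in\Gamma$,
$$\sum_{j\in\Gamma\setminus\{i\}}|\rho_{ij}|^p\le\lambda/K\le\tau^p.$$

Fix $\Gamma$, and let $\mathsf A$ be the matrix on $\Gamma$ with entries $|\rho_{ij}|/\tau$ and zero diagonal. It is symmetric, and its rows have $\ell^p$ norm at most one. Let $p'$ be the conjugate of $p$. Riesz–Thorin interpolation between $\ell^1\to\ell^p$ and $\ell^{p'}\to\ell^\infty$ gives
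$$\|\mathsf Au\|_\infty\le\|\mathsf Au\|_{2p}\le\|u\|_\sigma.\tag{18}$$
We use this with $u_i=(2\pi_i)^{1-\alpha}$. Then $\|u\|_\sigma=(2M_\Gamma)^{1-\alpha}$, where $M_\Gamma=\sum_{i\in\Gamma}\pi_i$.

*Step 2: one class.* Expand $E(\sum_\Gamma Y_i)^m$ and group equal indices. This leaves finitely many sums, over distinct $i_1,\dots,i_d$, of terms $E\prod_lY_{i_l}^{a_l}$ with $a_l\ge1$ and $\sum_la_l=m$.

Hölder's inequality and hypercontractivity give
$$|E[Y_i^a\,\mathrm{He}_k(\varepsilon_i)]|\le u_i(8p)^{k/2}\sqrt{k!}.$$
With at most $m+1$ variables in (17), we have $k_l!\le m^{k_l}\prod_{e\ni l}n_e!$. So each pair $e$ contributes a factor of at most $(|\rho_e|/2\tau)^{n_e}$.

Formula (17) extends here from polynomials to square-integrable functions. Its right side is continuous in $L^2$ by the same geometric bound. Its left side is continuous because the covariance has spectrum in $(1/2,3/2)$, so the joint law has a square-integrable density with respect to the product law.

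Summing the geometric series, we obtain
$$\Big|E\prod_lY_{i_l}^{a_l}\Big|\le\sum_{\mathsf G}\ \prod_{e\in\mathsf G}\frac{|\rho_e|}\tau\prod_{l\text{ not isolated}}u_{i_l}\prod_{l\text{ isolated}}|EY_{i_l}^{a_l}|,\tag{19}$$
where $\mathsf G$ runs over the simple graphs on $\{1,\dots,d\}$.

Now sum (19) over the indices. An isolated vertex gives zero if $a_l=1$, and at most $2M_\Gamma$ otherwise. In every other component, keep only a spanning tree, and sum out its leaves one at a time using (18). The last edge gives $\langle u,\mathsf Au\rangle\le\|u\|_\sigma^2$. So each non-isolated vertex contributes at most $(2M_\Gamma)^{1-\alpha}$.

Since $2(1-\alpha)\ge1$, the total power of $M_\Gamma$ lies between $1$ and $m(1-\alpha)$. Hence
$$E\Big(\sum_{i\in\Gamma}Y_i\Big)^m\le C_m\big(M_\Gamma+M_\Gamma^{m(1-\alpha)}\big).\tag{20}$$
Take $m=2$ and sum the norms over the $K\asymp\lambda$ classes. Concavity then gives (a) for counts.

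*Step 3: the tilted law.* Let $\pi=2\bar\Phi(y)$. The law $P^y$ is obtained by drawing $i$ uniformly from $\{1,\dots,n\}$ and conditioning on $|\varepsilon_i|\ge y$. At most $K$ indices $j$ have $|\rho_{ij}|>\tau$, and they contribute at most $K$ to $|F-EF|$. For each class, it remains to bound
$$\frac1{n\pi}\sum_{i=1}^nE\Big[\mathbf 1\{|\varepsilon_i|\ge y\}\Big(\sum_{j\in\Gamma:\ |\rho_{ij}|\le\tau}Y_j\Big)^m\Big].\tag{21}$$

Expand as in (19), with an extra vertex for $i$. The graphs in which this vertex is isolated contribute at most the bound in (20).

When it is not isolated, Hölder's inequality with exponent $8p$ gives it the weight $\pi^{1-\alpha/4}$. Its edges carry the full matrix $\bar{\mathsf A}=(|\rho_{ij}|/\tau)$, which satisfies (18) with an extra factor $K$. Prune its spanning tree down to one edge containing it. This edge gives
$$\sum_{i=1}^n\pi^{1-\alpha/4}(\bar{\mathsf A}u)_i\le\pi^{1-\alpha/4}n^{1-\alpha}K\|u\|_\sigma\le n\pi\cdot n^{-\alpha/2}K\|u\|_\sigma,$$
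because $\pi\ge n^{-2}$.

At most $m$ factors $K$ appear in all, and $K^mn^{-\alpha/2}$ is bounded since $\lambda\le(\log n)^2$. So (21) is at most $C_m(1+M_\Gamma^{m(1-\alpha)})$. Minkowski's inequality and concavity give (b) for counts.

*Step 4: the score.* By (5), the centred score is the integral of the centred counts $\#\{i\in I:wB(X_i)\ge u\}$ against $(1-w+u)^{-2}\,du$. By Lemma 2, these counts have mean at most $2M(1\vee u^{-1-C/\xi_w})$. Steps 1–3 apply to each of them.

The powers of the mean in (a) and (b) are strictly below one. For small $w$ the resulting integrals in $u$ are therefore bounded, and Minkowski's integral inequality finishes the proof. ∎

## S-4. Proof of Lemma 5

Let $P_i=2\bar\Phi(|X_i|)$ and $\nu=(n/s_n)^{1/10}$. Note that $\lambda\le d_n=o(\nu)$. The function $f(x)=x/(1+x)$ is increasing and concave.

*Case 1: $N_1(v)>\nu$.* By Lemma 4(a), $S(v)/N_1(v)\to1$ in probability. Fix $\delta\in(0,1)$. With probability tending to one, $S(v)\ge(1-\delta)N_1(v)$, and $U$ is at most the number of nulls with $P_i\le(1+\delta)r'N_1(v)/n$. Jensen's inequality bounds the expectation by $f(r'(1+\delta)/(1-\delta))+o(1)$. Let $\delta\to0$.

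*Case 2: $N_1(v)\le\nu$.* Put $\pi=r'\nu^2/n$ and $\epsilon_n=(\log n)^{-2}$. Let $\mathcal D$ be the event that some null $i$ and some $j\in S_0$ with $|\rho_{ij}|>\epsilon_n$ satisfy both $P_i\le\pi$ and $|X_j|\ge\xi_v$.

There are at most $2^p\lambda s_n$ such pairs with $|\rho_{ij}|>1/2$. Each $j$ belongs to at most $\lambda\epsilon_n^{-p}$ other pairs, and for these we use the two-function inequality. By Hölder's inequality, $\sum_{j\in S_0}T_{\theta_j}(\xi_v)^{2/3}\le n^{1/3}\nu^{2/3}$. Therefore
$$P(\mathcal D)\le2^p\lambda s_n\pi+\lambda\epsilon_n^{-p}\pi^{2/3}n^{1/3}\nu^{2/3}=O\big(d_ne^{-4d_n/5}+(\log n)^{2p+1}n^{-2/15}\big)=o(1).$$

With probability tending to one, $\mathcal D$ does not occur, $S(v)\le\nu^2$ and $\max_i|\varepsilon_i|\le2\sqrt{\log n}$. We work on this event.

For a null index $i$, define
$$S_i=\#\{j\in S_0:\ |\rho_{ij}|\le\epsilon_n,\ |X_j-\rho_{ij}\varepsilon_i|\ge\xi_{v/2}\}.$$
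This variable is independent of $\varepsilon_i$. By (15), the gaps between $\xi_v$, $\xi_{v/2}$ and $\xi_{v/4}$ are $\gtrsim(\log n)^{-1/2}$, so they exceed $2\epsilon_n\sqrt{\log n}$.

Every $i$ counted in $U$ has $P_i\le\pi$. As $\mathcal D$ does not occur, such an $i$ satisfies $1\le S(v/4)\le S_i\le S(v)$. Hence
$$\frac U{U+S(v)}\le f\Big(\sum_{i\notin S_0}\frac{\mathbf 1\{P_i\le r'S_i/n\}}{1\vee S_i}\Big).$$
By independence, each summand has expectation at most $r'/n$. Jensen's inequality completes the proof. ∎
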